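\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bloss}{\bar{\mathcal{L}}}
\newcommand{\opt}{\Psi_{\mathrm{opt}}}
\newcommand{\lap}{\Psi_{\mathrm{lap}}}
\newcommand{\sco}{\Psi_{\mathrm{sc}}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\title{Asymptotically optimal mechanisms for geo-indistinguishability\\ on continuous regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

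\begin{abstract}
The usual way to achieve $\epsilon$-geo-indistinguishability is to add planar Laplace noise to the user's location. ElSalamouny and Gambs proved that this choice is optimal, for every increasing loss function, among the mechanisms whose noise does not depend on the location. In this paper we remove that restriction, in every dimension $n\ge2$, and determine the optimal expected loss asymptotically when the region or the prior is $t$ times as wide as the noise. For smooth priors we prove that the best remapping of the Laplace mechanism exceeds the optimum over \emph{all} geo-indistinguishable mechanisms by exactly $Jt^{-4}+o(t^{-4})$, where $J$ is an explicit functional of the prior and the loss. Among everywhere positive priors, $J$ vanishes only on a finite-dimensional family, so the universal optimality known on the line fails in the plane. We construct deformations of the Laplace mechanism that close this gap. For a bounded Lipschitz region we also find the optimal worst-case expected loss up to $o(t^{-2})$. It lies below the loss of Laplace noise by an explicit multiple of the first Dirichlet eigenvalue of the region.
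\end{abstract}

\section{Introduction}

A location-based service needs to know roughly where its user is, and the user would like it to learn no more than that. The notion of $\epsilon$-geo-indistinguishability \cite{Andres} makes this compromise precise. The user reports a random point, and moving the real location by a distance $d$ may change the probability of any set of reports by a factor of at most $e^{\epsilon d}$. The cost of the protection is the expected value of a loss function $\loss$ of the distance between the real and the reported point.

ElSalamouny and Gambs \cite[Theorem 9]{EG} solved the resulting optimization problem for \emph{symmetric} mechanisms, which add a noise vector drawn independently of the location. On any region containing a disk, and for any increasing loss, the best such noise is the planar Laplace noise. A symmetric mechanism, however, can exploit neither the shape of the region nor the user's prior. The experiments in \cite{EG,CEP} show that it pays to use this information, either by remapping the output of the Laplace mechanism or by solving a linear program on a grid. They leave two questions open. How much can be gained by giving up symmetry? Does remapping already achieve the whole gain?

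We answer both questions when the region or the prior is large compared with the noise. For example, consider the plane with the loss $\loss(r)=r$, for which Laplace noise has expected loss $2/\epsilon$. For a sufficiently smooth prior $\pi$, as $\epsilon\to\infty$, the optimum over all mechanisms is
\[
\frac2\epsilon-\frac1{\epsilon^3}\int\frac{|\nabla\pi|^2}{\pi}+o(\epsilon^{-3}),
\]
and the best remapping of the Laplace mechanism exceeds this optimum by
\[
\frac{9}{8\epsilon^5}\int\pi\,\bigl|(\nabla^2\log\pi)^\circ\bigr|^2+o(\epsilon^{-5}),
\]
where ${}^\circ$ denotes the traceless part of a matrix. The main difficulty is the lower bound, since an arbitrary mechanism need not resemble the Laplace mechanism and may even have discrete outputs. We handle one output at a time, and show that the privacy constraint reduces the problem to an inequality for a Dirichlet form on the sphere of noise directions.

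\paragraph{Main contributions.}
The following results hold in every dimension $n\ge2$ and for every non-decreasing loss, continuous or not, that satisfies a growth condition. The parameter $t$ is the ratio between the scale of the prior or region and that of the noise.
\begin{itemize}
\item We prove that an explicit remapping of the Laplace mechanism is optimal among all mechanisms up to an error $O(t^{-4})$. This covers a class of smooth priors that includes all finite Gaussian mixtures, and the bound holds for every $t$ (Theorem \ref{thm:prior}(a)).
\item We determine the exact coefficient of $t^{-4}$ in the gap between the best remapping and the optimum, and we construct mechanisms that attain the optimum to this order (Theorem \ref{thm:prior}(c)). We also identify the everywhere positive priors for which the coefficient vanishes (Proposition \ref{prop:zero}).
\item We determine the gain of the optimal mechanism over the optimal symmetric one up to $o(t^{-2})$, both for a prior (Theorem \ref{thm:prior}(b)) and in the worst case over a region (Theorem \ref{thm:region}). The optimality theorem of \cite{EG} follows by letting $t\to\infty$.
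\end{itemize}

\paragraph{Outline of the paper.}
Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} sets up the problem. Section \ref{sec:lower} gives a criterion for bounding the loss of an arbitrary mechanism from below, and Section \ref{sec:smooth} applies it to smooth priors. Section \ref{sec:optimal} constructs the matching mechanisms and proves the two theorems. Section \ref{sec:plane} evaluates the constants in the plane, and Section \ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

Geo-indistinguishability and the planar Laplace mechanism were introduced in \cite{Andres}. Koufogiannis, Han and Pappas \cite{KHP} proved that Laplace noise minimizes the mean squared error among symmetric mechanisms in every dimension, and \cite{EG} treated all increasing losses in the plane. Under standard differential privacy the optimal additive noise is a staircase \cite{GV}, as is now known for every norm and dimension \cite{KSW}. In dimension at least two, all these results compare additive noises with one another.

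A second line of work compares a mechanism with all others and allows the user to remap the output. Ghosh, Roughgarden and Sundararajan \cite{GRS} showed that the remapped geometric mechanism is optimal for a counting query under every prior and every monotone loss. Fernandes, McIver and Morgan \cite{FMM} proved the corresponding statement for the Laplace mechanism on an interval, for Lipschitz monotone losses. Theirs is the closest result to Theorem \ref{thm:prior}, and it is one-dimensional. Universal optimality is impossible for several other types of queries \cite{BN}, and \cite{FMPD} studies when it is possible under metric privacy. Theorem \ref{thm:prior} measures its failure in Euclidean space for each individual smooth prior.

On a finite set of locations an optimal mechanism can be computed by linear programming \cite{BCP}. For continuous domains, Bayesian remapping of the planar Laplace mechanism was developed in \cite{CEP}. Qiu \cite{Qiu} interpolates between optimized mechanisms on a grid, and points out that remapping comes with no guarantee of global optimality. For connected metric spaces, \cite{BSV} describes the optimal worst-case error up to constant factors in the error and in the privacy parameter. We are not aware of earlier bounds that are precise enough to separate symmetric, remapped and arbitrary mechanisms on large continuous regions.

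Several ideas that we use come from elsewhere. The lower bounds rest on linear programming duality, and the radial function $\eta$ of Section \ref{sec:criterion} corresponds, for the squared loss, to the dual solution in \cite{KHP}. Shifting an observation along the gradient of a log-density is classical in Bayesian estimation \cite{Brown}. Fisher information and the Dirichlet eigenvalue govern the second-order minimax risk for a bounded Gaussian mean \cite{Levit,BL,Bickel}, and we pass from priors to regions in the same way as these papers. There the noise distribution is given and only the estimator is optimized, whereas here the mechanism is optimized as well.

\section{Preliminaries}\label{sec:prelim}

Locations are points of $\R^n$, with $n\ge2$. We write a vector as $v=r\omega$, with $r=|v|$ and $\omega$ in the unit sphere $\Sph$. The average over $\Sph$ is denoted by $\avg{\cdot}$ and the gradient on $\Sph$ by $\nabla_\Sph$. For a bounded function $m$ on $\Sph$ let
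\[
\|m\|_{-1}=\sup\{\avg{m\phi}:\ \phi\text{ Lipschitz},\ \avg\phi=0,\ \avg{|\nabla_\Sph\phi|^2}\le1\}.
\]
This seminorm vanishes on constants. It is at most $\|m\|_\infty$, by the Poincar\'e inequality $\avg{\phi^2}\le\avg{|\nabla_\Sph\phi|^2}$ for $\avg\phi=0$.

For a symmetric matrix $Q$, let $|Q|$ be its Frobenius norm, $Q^\circ$ its traceless part, and $h_Q(\omega)=\omega^TQ\omega$. If $Q$ is traceless, then $h_Q$ is a spherical harmonic with eigenvalue $2n$, and
\begin{equation}\label{eq:harm}
\avg{h_Q}=0,\quad \avg{h_Q^2}=\frac{2|Q|^2}{n(n+2)},\quad
\avg{|\nabla_\Sph h_Q|^2}=2n\avg{h_Q^2},\quad \|h_Q\|_{-1}^2=\frac{\avg{h_Q^2}}{2n}.
\end{equation}

\subsection{Geo-indistinguishability and the Laplace mechanism}

A mechanism on $\calx\subseteq\R^n$ is a Markov kernel $\calk$ from $\calx$ to $\R^n$.

\begin{definition}[Geo-indistinguishability \cite{Andres}]
A mechanism $\calk$ is $\epsilon$-geo-indistinguishable on $\calx$ if $\calk(x,S)\le e^{\epsilon|x-x'|}\calk(x',S)$ for all $x,x'\in\calx$ and all Borel sets $S$.
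\end{definition}

Until Section \ref{sec:plane} we choose the unit of length so that $\epsilon=1$, and call such a mechanism \emph{private}. The Laplace noise function is the probability density $\calf(v)=c_ne^{-|v|}$. Under $\calf$ the direction $\omega$ is uniform, and the magnitude is independent of it, with density
\[
\gamma(r)=r^{n-1}e^{-r}/(n-1)!.
\]
A \emph{remapped Laplace mechanism} draws $y$ with density $\calf(x-y)$ and reports a possibly random function of $y$. It is private on $\R^n$.

\subsection{Loss functions and their constants}

\begin{definition}[Admissible loss]
A function $\loss:[0,\infty)\to[0,\infty)$ is admissible if it is non-decreasing, is not constant on $(0,\infty)$, and satisfies $\loss(r)=O(e^{\alpha r})$ for some $\alpha\in(0,1)$.
\end{definition}

We fix an admissible loss throughout. The expected loss of $\calk$ at $x$ and under a prior density $p$ are
\[
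\Psi(\calk,x)=\int\loss(|x-z|)\,\calk(x,dz),\qquad \Psi(\calk,p)=\int p(x)\Psi(\calk,x)\,dx.
\]
Let $\opt(p)$ be the infimum of $\Psi(\calk,p)$ over all mechanisms that are private on $\{p>0\}$, and let $\lap(p)$ be the infimum over remapped Laplace mechanisms. Every mechanism that we construct is private on $\R^n$, so our results are unchanged if privacy is required on a larger set.

The expected loss of Laplace noise is $\Psi_0=\int_0^\infty\loss\gamma\,dr$, and we put $\bloss=\loss-\Psi_0$. The Stieltjes integrals
\[
M_j=\int_{(0,\infty)}u^j\gamma(u)\,d\loss(u),\qquad j=-1,0,1,2,
\]
are finite and positive. They determine all the constants in our results:
\begin{equation}\label{eq:const}
\begin{gathered}
s=\frac{M_1}{M_0},\qquad c=\frac{M_1^2}{2nM_0},\qquad \kappa=\frac{M_0}{n-1},\\
A_1=M_2+(n+1)M_1,\qquad A_2=s^2(M_0+nM_{-1}).
\end{gathered}
\end{equation}
For all but countably many $r$ we have
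\begin{equation}\label{eq:layer}
\loss(r)=\loss(0+)+\int_{(0,\infty)}\ind\{r>u\}\,d\loss(u).
\end{equation}
The functions $r-n$, $r^2-n(n+1)$ and $1/r-1/(n-1)$ have mean zero under $\gamma$. Their integrals against $\gamma$ over $(u,\infty)$ are $u\gamma(u)$, $(u^2+(n+1)u)\gamma(u)$ and $-\gamma(u)/(n-1)$. Hence (\ref{eq:layer}) gives
\begin{equation}\label{eq:mom}
\int_0^\infty r\bloss\gamma\,dr=M_1,\qquad \int_0^\infty r^2\bloss\gamma\,dr=A_1,\qquad \int_0^\infty r^{-1}\bloss\gamma\,dr=-\kappa.
\end{equation}

\subsection{Smooth priors}

A prior may vary quickly in its tails or near the boundary of its support. We allow for this through a local length scale.

\begin{definition}[Smooth prior]\label{def:smooth}
A probability density $\pi$ on $\R^n$ is smooth if there is a $1$-Lipschitz function $\rho:\R^n\to[0,1]$ such that $U=\{\pi>0\}$ equals $\{\rho>0\}$, $\pi\in C^\infty(U)$, and
\[
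|\nabla^j\pi|\le C_j\,\rho^{-j}\pi\quad\text{on }U,\qquad j=1,2,\dots,
\]
for some constants $C_j$. It has order $k$ if moreover $\int_U\pi\rho^{-k}<\infty$.
\end{definition}

Finite Gaussian mixtures (with $\rho=1/(1+|x|)$) and Student densities (with $\rho=1$) have every order. A density proportional to $(1-|x|^2)_+^m$ has order $4$ when $m>3$. The uniform density on a bounded open set is smooth, but does not have order $2$.

We study the dilations $\pi_t(x)=t^{-n}\pi(x/t)$. The answers are expressed through the matrix field
\[
N_\pi=A_1\frac{\nabla^2\pi}{\pi}-A_2\frac{\nabla\pi\,\nabla\pi^T}{\pi^2}
\]
and the functionals
\begin{equation}\label{eq:IJ}
I(\pi)=\int_U\frac{|\nabla\pi|^2}{\pi},\qquad
J(\pi)=\frac{n-1}{8n^2(n+2)M_0}\int_U\pi\,|N_\pi^\circ|^2 ,
\end{equation}
which are finite for priors of order $2$ and $4$ respectively. Errors are measured by
\[
R_k(t)=\int_U\pi\,\min\{1,(t\rho)^{-1}\}^k .
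\]
If $\pi$ has order $j$, then $R_j(t)=O(t^{-j})$, and dominated convergence gives $R_k(t)=o(t^{-j})$ for $k>j$.

\section{Lower bounds for arbitrary mechanisms}\label{sec:lower}

Let $\calc$ be the set of positive functions on $\R^n$ whose logarithm is $1$-Lipschitz. Let $\calc_{\mathrm{lap}}\subset\calc$ consist of the positive multiples of translates of $\calf$.

\subsection{Reduction to a single output}

The likelihood of each output of a private mechanism belongs to $\calc$. This gives the following form of weak duality.

\begin{proposition}[Weak duality]\label{prop:dual}
Let $p$ be a prior density, and let $\lambda\ge0$ be a measurable function that vanishes where $p$ does. If
\begin{equation}\label{eq:dual}
\int p(x)\loss(|x-z|)f(x)\,dx\ge\int\lambda(x)f(x)\,dx
\end{equation}
for all $z\in\R^n$ and $f\in\calc$, then $\opt(p)\ge\int\lambda$. If (\ref{eq:dual}) holds for all $z\in\R^n$ and $f\in\calc_{\mathrm{lap}}$, then $\lap(p)\ge\int\lambda$.
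\end{proposition}

\begin{proof}
Let $\calk$ be private on $\{p>0\}$. Choose a countable dense subset $\calx_0$ of this set and a point $x_0\in\calx_0$, and put $\mu=\calk(x_0,\cdot)$. For $x\in\calx_0$ the measure $\calk(x,\cdot)$ has a positive density $k(x,\cdot)$ with respect to $\mu$. After setting all these densities equal to $1$ on a common null set, we have $k(x,z)\le e^{|x-x'|}k(x',z)$ for all $x,x'\in\calx_0$ and all $z$. The formula $k(x,z)=\inf_{x'\in\calx_0}e^{|x-x'|}k(x',z)$ extends $k$ measurably to all $x\in\R^n$, with $k(\cdot,z)\in\calc$. By continuity in $x$, we have $\calk(x,S)=\int_Sk(x,z)\,\mu(dz)$ whenever $p(x)>0$. Apply (\ref{eq:dual}) to $f=k(\cdot,z)$ and integrate against $\mu(dz)$. Tonelli's theorem gives $\Psi(\calk,p)\ge\int\lambda$.

For a Laplace mechanism remapped by a kernel $P(y,dz)$, apply (\ref{eq:dual}) to $f=\calf(\cdot-y)$ and integrate against $P(y,dz)\,dy$.
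\end{proof}

\subsection{A criterion on the sphere}\label{sec:criterion}

After centering and normalizing, (\ref{eq:dual}) will take the form $\int wf\ge0$, with $w(v)$ close to $\bloss(|v|)$. The next proposition reduces this inequality to a condition on the integrals of $w$ along rays.

\begin{proposition}[Positivity criterion]\label{prop:crit}
For every $\theta>0$ and every sufficiently large $T$, there are $\delta,C_0>0$ with the following property. Let $w$ be a bounded measurable function of bounded support such that
\begin{enumerate}
\item[(i)] $w(v)\le0$ for $|v|\le1/T$, and $w(v)\ge0$ for $|v|\ge T$;
\item[(ii)] $\int_0^\infty|w(r\omega)-\bloss(r)|\gamma(r)\,dr\le\delta$ for every $\omega\in\Sph$.
\end{enumerate}
Put $m(\omega)=\int_0^\infty w(r\omega)\gamma(r)\,dr$, and let $m_{\mathrm{odd}}$ be the odd part of $m$.
\begin{enumerate}
\item[(a)] If $\avg m\ge(1+\theta)\|m\|_{-1}^2/(2\kappa)$, then $\int wf\ge0$ for all $f\in\calc$.
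\item[(b)] If $\avg m\ge C_0\|m_{\mathrm{odd}}\|_\infty^2$, then $\int wf\ge0$ for all $f\in\calc_{\mathrm{lap}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta(r)=\int_r^\infty\bloss\gamma=-\int_0^r\bloss\gamma$. This function is continuous, and it is positive on $(0,\infty)$ because $\loss$ is non-decreasing and not constant there. Fubini's theorem and (\ref{eq:mom}) give $\int_0^\infty\eta r^{-2}dr=\kappa$. Take $T$ so large that
\[
\kappa_T:=\int_{1/T}^T\eta r^{-2}\,dr>\kappa/(1+\theta),
\]
and let $\nu$ be the probability density $\eta r^{-2}/\kappa_T$ on $[1/T,T]$. Put $\xi=2\delta/\min_{[1/T,T]}\eta$, and take $\delta$ small enough that $\xi\le1/2$.

For $f\in\calc$ let $q(v)=e^{|v|}f(v)$. This function is locally Lipschitz and non-decreasing along every ray. Almost everywhere we have $|\nabla\log q-\omega|\le1$, and squaring gives
\begin{equation}\label{eq:key}
\partial_rq\ge\frac{|\nabla q|^2}{2q}.
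\end{equation}
Define
\[
\bar q(\omega)=\int q(r\omega)\nu(r)\,dr,\qquad
\eta_\omega(r)=\int_r^\infty\bigl(w(u\omega)\gamma(u)-m(\omega)\nu(u)\bigr)\,du.
\]
The function $\eta_\omega$ vanishes at $0$ and for large $r$. By (i) it is non-negative outside $[1/T,T]$. By (ii) we have $|m|\le\delta$ and $|\eta_\omega-\eta|\le2\delta$, so that $\eta_\omega\ge(1-\xi)\eta$ on $[1/T,T]$. Integration by parts along a ray gives
\[
\int_0^\infty wq\gamma\,dr=\int_0^\infty\eta_\omega\,\partial_rq\,dr+m(\omega)\bar q(\omega).
\]
Averaging over $\omega$ and using (\ref{eq:key}), we obtain
\begin{equation}\label{eq:energy}
c_n\int wf\ge(1-\xi)\mathcal E+\avg{m\bar q},\qquad
\mathcal E=\avg{\int_{1/T}^T\eta\,\frac{|\nabla q|^2}{2q}\,dr}.
\end{equation}

(a) Since $|\nabla q|\ge|\nabla_\Sph\, q(r\omega)|/r$, the Cauchy--Schwarz inequality with respect to $\nu$ gives
\[
\mathcal E\ge\frac{\kappa_T}2\avg{\frac{|\nabla_\Sph\bar q|^2}{\bar q}}=2\kappa_T\avg{|\nabla_\Sph\sqrt{\bar q}|^2}.
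\]
Multiply $f$ by a constant so that $\sqrt{\bar q}=1+\phi$ with $\avg\phi=0$, and let $X=\avg{|\nabla_\Sph\phi|^2}^{1/2}$. By the Poincar\'e inequality, $\avg{m\bar q}\ge\avg m-2\|m\|_{-1}X-\delta X^2$. For small $\delta$ we have $2(1-\xi)\kappa_T-\delta\ge2\kappa/(1+\theta)$, and then
\[
c_n\int wf\ge\frac{2\kappa}{1+\theta}X^2-2\|m\|_{-1}X+\avg m\ge\avg m-\frac{1+\theta}{2\kappa}\|m\|_{-1}^2\ge0.
\]

(b) We may take $q(v)=\exp(|v|+|b|-|v-b|)$ for some $b\in\R^n$. Put $\hat b=\min\{|b|,1\}$. In this paragraph constants may depend on $T$, but not on $b$ or $\delta$. On the annulus $1/T\le|v|\le T$ we have $1\le q\le1+O(\hat b)$. We also have $|\nabla\log q|\ge|b_\perp|/(T+|b|)$ there, where $b_\perp$ is the component of $b$ orthogonal to $\omega$. Hence $(1-\xi)\mathcal E\ge c'\hat b^2$ for some $c'>0$.

The even part of $\bar q$ is within $O(\hat b^2)$ of a constant. For $|b|\le1/(2T)$ this follows from $q=e^{|b|}(1+\omega\cdot b+O(|b|^2))$, and for the other values of $b$ it follows because $q$ is bounded on the annulus. Splitting $m$ into its mean, its odd part and an even part of mean zero, we find
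\[
c_n\int wf\ge c'\hat b^2+\avg m-C'\|m_{\mathrm{odd}}\|_\infty\hat b-C'\delta\hat b^2 .
\]
This is non-negative if $C'\delta\le c'/2$ and $C_0=C'^2/(2c')$.
\end{proof}

Inequality (\ref{eq:key}) says that a likelihood can favor some directions over others only by decaying more slowly than $\calf$ along rays. An arbitrary mechanism can profit in this way from every spherical harmonic of $m$. To leading order, a remapping can profit only from the odd part. This difference produces the gap $J$.

\section{The expected loss for smooth priors}\label{sec:smooth}

Fix a smooth prior $\pi$, and write $p=\pi_t$ and $\tau(x)=1/(t\rho(x/t))$, with $\tau=\infty$ outside $tU$. Then $1/\tau$ is $1$-Lipschitz, $|\nabla^jp|\le C_j\tau^jp$, and $R_k(t)=\int p\min\{1,\tau\}^k$. For $y\in tU$ let
\[
B_y=\{v:|v|\le1/(2\tau(y))\}.
\]
For $v\in B_y$ we have $2/3\le\tau(y+v)/\tau(y)\le2$ and $e^{-C_1}\le p(y+v)/p(y)\le e^{C_1}$.

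In estimates at a point $y$, we abbreviate $p=p(y)$ and $\tau=\tau(y)$. The symbols $O$ and $o$ then refer to $\tau\to0$. They are uniform in $y$, $\omega$ and $t$, and depend only on $n$, $\loss$ and the $C_j$. We use without further comment that the integral of $(1+r)^je^{\alpha r}\calf(v)$ outside $B_y$ is $O(\tau^k)$ for all $j$ and $k$.

\subsection{Remapping along the score}

Let $a(y)=s\nabla\log p(y)$ if $p(y)>0$ and this vector has length at most $1$, and let $a(y)=0$ otherwise. The \emph{score remapping} sends $y$ to $y+a(y)$. The expected loss $\sco(p)$ of the Laplace mechanism with this remapping satisfies
\begin{equation}\label{eq:score}
\sco(p)-\Psi_0=\iint p(y+v)\,\bloss(|v-a(y)|)\,\calf(v)\,dv\,dy.
\end{equation}
To expand this integral we need the effect of a small shift on a loss that may be discontinuous.

\begin{proposition}[Shifted losses along a ray]\label{prop:ray}
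As a vector $a$ tends to $0$, we have uniformly in $\omega$
\begin{align}
\int_0^\infty\bloss(|r\omega-a|)\gamma\,dr&=-M_0\,a\cdot\omega+\frac{M_{-1}}2|a|^2+\frac{M_0-nM_{-1}}2(a\cdot\omega)^2+o(|a|^2),\label{eq:ray0}\\
\int_0^\infty r\bloss(|r\omega-a|)\gamma\,dr&=M_1-M_1\,a\cdot\omega+O(|a|^2),\label{eq:ray1}
\end{align}
and
\begin{equation}\label{eq:ray2}
\int_0^\infty r^j\bigl|\loss(|r\omega-a|)-\loss(r)\bigr|\gamma\,dr=O(|a|),\qquad j=0,1,2.
\end{equation}
\end{proposition}

\begin{proof}
Assume $|a|\le1$. Write $a_\parallel=a\cdot\omega$ and $a_\perp=a-a_\parallel\omega$. The function $\bar\gamma(u)=(1+u)^{n+2}e^{-u}$ is integrable with respect to $d\loss$. In view of (\ref{eq:layer}), consider
\[
e_j(u)=\int_0^\infty r^j\gamma(r)\bigl(\ind\{|r\omega-a|>u\}-\ind\{r>u\}\bigr)\,dr.
\]
The integrand vanishes unless $|r-u|\le|a|$. The integral of its absolute value is therefore $O(|a|\bar\gamma(u))$, which proves (\ref{eq:ray2}).

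If $u\ge2|a|$, then $e_j(u)=-\int_u^{r_+}r^j\gamma\,dr$, where
\[
r_+=a_\parallel+\sqrt{u^2-|a_\perp|^2}=u+a_\parallel-\frac{|a_\perp|^2}{2u}+O(|a|^4/u^3).
\]
Since $n\ge2$, the functions $\gamma(u)/u$, $\gamma'$, $\gamma''$ and $(u\gamma)'$ are $O(\bar\gamma)$. Taylor's formula gives
\begin{align*}
e_0(u)&=-\gamma(u)\Bigl(a_\parallel-\frac{|a_\perp|^2}{2u}\Bigr)-\frac{\gamma'(u)}2a_\parallel^2+O\bigl(|a|^2\min\{1,|a|(1+1/u)\}\,\bar\gamma(u)\bigr),\\
e_1(u)&=-u\gamma(u)a_\parallel+O(|a|^2\bar\gamma(u)).
\end{align*}
Both estimates remain true for $u<2|a|$, because every term is then $O(|a|^2)$. Now integrate with respect to $d\loss$, using (\ref{eq:mom}) and $-\int\gamma'\,d\loss=M_0-(n-1)M_{-1}$. The first remainder contributes $o(|a|^2)$ by dominated convergence.
\end{proof}

Where $\tau$ is small, let $P_y(v)$ be the Taylor polynomial of degree four of $v\mapsto p(y+v)$, and define
\begin{align*}
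S_y(\omega)&=\frac1{p(y)}\int_0^{1/(2\tau(y))}p(y+r\omega)\,\bloss(|r\omega-a(y)|)\,\gamma(r)\,dr,\\
H(y)&=\int P_y(v)\,\bloss(|v-a(y)|)\,\calf(v)\,dv .
\end{align*}
On $tU$ we also define
\[
H_2=\frac{A_1}{2n}\Delta p-c\,\frac{|\nabla p|^2}p,\qquad Y_y=\tfrac12h_{N_p^\circ(y)},\qquad \Gamma(y)=\frac{\|Y_y\|_{-1}^2}{2\kappa}.
\]
Definition \ref{def:smooth} gives $\nabla^jH_2=O(p\tau^{2+j})$ and $\nabla^j\Gamma=O(\tau^{4+j})$ for all $j\ge0$, and also $\nabla^ja=O(\tau^{1+j})$ where $\tau$ is small. By (\ref{eq:harm}) and (\ref{eq:IJ}),
\begin{equation}\label{eq:Gamma}
\int p\,\Gamma=\frac{t^{-4}}{16n\kappa}\int_U\pi\avg{h_{N_\pi^\circ}^2}=t^{-4}J(\pi).
\end{equation}

\begin{proposition}[Expansion of the score remapping]\label{prop:local}
The following estimates hold.
\begin{enumerate}
\item[(a)] $S_y-\avg{S_y}=Y_y+o(\tau^2)$.
\item[(b)] $p(y)\avg{S_y}=H(y)+O(p\tau^5)$.
\item[(c)] $H$ is $C^2$, and $\nabla^j(H-H_2)=o(p\tau^{2+j})$ for $j=0,1,2$.
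\item[(d)] For every sufficiently small $\tau_1>0$ and all $t>0$,
\[
\sco(p)=\Psi_0+\int_{\{\tau<\tau_1\}}H+O(R_5(t)),
\]
where the implied constant may also depend on $\tau_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $g=\nabla\log p(y)$, so that $a=sg$. On $B_y$,
\[
\frac{p(y+r\omega)}{p(y)}=1+r\,g\cdot\omega+\frac{r^2}2\,\omega^T\frac{\nabla^2p}p\,\omega+O(\tau^3r^3).
\]
Apply (\ref{eq:ray0}), (\ref{eq:ray1}) and (\ref{eq:ray2}) to the three terms. The contributions of first order, $-M_0a\cdot\omega$ and $M_1g\cdot\omega$, cancel. Since $sM_1=s^2M_0$, the coefficient of $(g\cdot\omega)^2$ is $s^2(M_0-nM_{-1})/2-sM_1=-A_2/2$. Therefore
\[
S_y(\omega)=\tfrac12\omega^TN_p(y)\,\omega+\tfrac12M_{-1}|a|^2+o(\tau^2),
\]
and subtracting the mean gives the claim.

(b) This follows from $p(y+v)=P_y(v)+O(p\tau^5|v|^5)$ on $B_y$.

(c) For a multi-index $\mathbf j$ with $|\mathbf j|\le4$, put $\calf_{\mathbf j}(v)=v^{\mathbf j}\calf(v)$ and $\Phi_{\mathbf j}(a)=\int\calf_{\mathbf j}(v+a)\bloss(|v|)\,dv$. Then
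\[
H(y)=\sum_{|\mathbf j|\le4}\frac{\partial^{\mathbf j}p(y)}{\mathbf j!}\,\Phi_{\mathbf j}(a(y)).
\]
The weak derivatives of $\calf_{\mathbf j}$ of order at most two are $O((1+1/r)(1+r)^4e^{-r})$. They belong to $L^1(e^{\alpha r}dv)$, because $n\ge2$. Translation is continuous on this space, so each $\Phi_{\mathbf j}$ is $C^2$.

Averaging (\ref{eq:ray0}) shows that the Taylor polynomial of degree two of $\Phi_0$ is $M_0|a|^2/(2n)$. By (\ref{eq:ray1}), the Taylor polynomial of degree one for the monomial $v_i$ is $-M_1a_i/n$. By (\ref{eq:mom}), the value at $0$ for the monomial $v_iv_k$ is $A_1\delta_{ik}/n$. These terms contribute
\[
\frac{M_0}{2n}p|a|^2-\frac{M_1}n\,a\cdot\nabla p+\frac{A_1}{2n}\Delta p=H_2 .
\]
Compose what remains of each $\Phi_{\mathbf j}$ with $a(y)$. By the chain rule, its derivatives of order $j\le2$ in $y$ are $o(\tau^{2+j})$ if $\mathbf j=0$, $O(\tau^{2+j})$ if $|\mathbf j|=1$, $O(\tau^{1+j})$ if $|\mathbf j|=2$, and $O(\tau^j)$ if $|\mathbf j|\ge3$. The product rule gives the claim.

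(d) By (b), the pairs $(y,v)$ in (\ref{eq:score}) with $\tau(y)<\tau_1$ and $v\in B_y$ contribute $\int_{\{\tau<\tau_1\}}H+O(R_5(t))$. For any other pair, the point $x=y+v$ satisfies
\[
1/\tau(x)\le1/\tau(y)+|v|\le1/\tau_1+3|v|.
\]
The integrand is $O(p(x)e^{-(1-\alpha)|v|})$. For fixed $x$, its integral over such $v$ is $O(p(x)\min\{1,\tau(x)\}^5)$.
\end{proof}

\subsection{Matching lower bounds}

We now choose the function $\lambda$ of Proposition \ref{prop:dual}. The natural candidate $\Psi_0p+H$ needs two corrections. First, the criterion sees $\lambda$ only through its convolution with $\calf$, and we undo this smoothing by a term with coefficient
\[
\sigma=\frac1{2n}\int|v|^2\calf(v)\,dv=\frac{n+1}2.
\]
Second, for arbitrary mechanisms we subtract $p\Gamma$ to account for the harmonic $Y_y$.

\begin{proposition}[Lower bounds for smooth priors]\label{prop:lower}
For $\theta\in(0,1)$ and $i\in\{0,1\}$ let
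\[
D_i=H-\sigma\Delta H_2-i\,p\Gamma-\theta p\tau^4 .
\]
For every sufficiently small $\tau_1>0$, depending on $\theta$, and for all $t>0$,
\[
\lap(p)\ge\int_{\{\tau<\tau_1\}}(\Psi_0p+D_0),\qquad \opt(p)\ge\int_{\{\tau<\tau_1\}}(\Psi_0p+D_1).
\]
\end{proposition}

\begin{proof}
Choose $C_*\ge1$ with $\Gamma\le C_*\tau^4$. We use Proposition \ref{prop:crit} with the parameter $\theta/(2C_*)$, and with $T\ge2$ so large that
\[
\zeta:=\min\{-\bloss(2/T),\ \bloss(T-1)\}>0.
\]
Note that $\zeta\le\Psi_0$. Define $\tau_0$ by $1/\tau_1=1/\tau_0+T$. We take $\tau_1$ small enough that $0<\tau_0\le1/(4T)$ and that, on $\{\tau\le4\tau_0\}$, both $|D_i|\le\zeta p$ and $|s\nabla\log p|\le1/T$. Put
\[
\lambda=(\Psi_0p+D_i)\,\ind\{\tau<\tau_1\}.
\]
Then $\lambda\ge0$, and
\begin{equation}\label{eq:far}
p(x)\loss(|x-z|)\ge\lambda(x)\qquad\text{whenever }|x-z|\ge T-1.
\end{equation}
We verify (\ref{eq:dual}), for $f\in\calc_{\mathrm{lap}}$ if $i=0$ and for $f\in\calc$ if $i=1$.

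Suppose first that $\tau(z)\ge\tau_0$. For $|x-z|\le T$ we have $1/\tau(x)\le1/\tau_1$, so $\lambda(x)=0$. Together with (\ref{eq:far}), this proves (\ref{eq:dual}).

Suppose now that $\tau(z)<\tau_0$. For small $\tau_0$ the map $y\mapsto z-a(y)$ is a contraction of the closed unit ball around $z$. Hence $z=y+a(y)$ for some $y$ with $\tau(y)\le2\tau_0$. On $y+B_y$ we have $\tau\le4\tau_0$, and so $\lambda\le\Psi_0p+D_i$. Outside this ball (\ref{eq:far}) applies. Both classes of functions $f$ are invariant under translation, so it suffices to prove $\int wf\ge0$ for
\[
w(v)=\frac{p(y+v)\,\bloss(|v-a(y)|)-D_i(y+v)}{p(y)}\;\ind\{v\in B_y\}.
\]
Condition (i) of Proposition \ref{prop:crit} holds by the choice of $\zeta$. On $B_y$ we have $p(y+v)/p(y)=1+O(\tau|v|)$ and $D_i(y+v)=O(p\tau^2)$. With (\ref{eq:ray2}), this shows that the integral in (ii) is $O(\tau)$. Thus (ii) holds for small $\tau_0$.

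It remains to estimate
\[
m(\omega)=S_y(\omega)-\frac1{p(y)}\int_0^{1/(2\tau)}D_i(y+r\omega)\gamma(r)\,dr .
\]
The Lipschitz constant of $D_i$ on $y+B_y$ is $O(p\tau^3)$. Proposition \ref{prop:local}(a) therefore gives $m-\avg m=Y_y+o(\tau^2)$. Since $Y_y$ is even and is $O(\tau^2)$,
\begin{equation}\label{eq:m1}
\|m_{\mathrm{odd}}\|_\infty^2=o(\tau^4),\qquad \frac{\|m\|_{-1}^2}{2\kappa}=\Gamma(y)+o(\tau^4).
\end{equation}

For the mean of $m$, Taylor's formula, the symmetry of $\calf$ and Proposition \ref{prop:local}(c) give
\begin{align*}
\int_{B_y}H_2(y+v)\calf(v)\,dv&=H_2(y)+\sigma\Delta H_2(y)+O(p\tau^5),\\
\int_{B_y}(H-H_2)(y+v)\calf(v)\,dv&=(H-H_2)(y)+o(p\tau^4).
\end{align*}
The other three terms of $D_i$ are $O(p\tau^4)$ on $y+B_y$ and have Lipschitz constant $O(p\tau^5)$ there. Their integrals against $\calf$ thus equal their values at $y$ up to $O(p\tau^5)$. Adding up,
\[
\int_{B_y}D_i(y+v)\calf(v)\,dv=H(y)-i\,p\Gamma(y)-\theta p\tau^4+o(p\tau^4).
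\]
By Proposition \ref{prop:local}(b),
\begin{equation}\label{eq:m2}
\avg m=i\,\Gamma(y)+\theta\tau^4+o(\tau^4).
\end{equation}
For small $\tau_0$, (\ref{eq:m1}) and (\ref{eq:m2}) give the hypothesis of Proposition \ref{prop:crit}(b) if $i=0$. They give that of Proposition \ref{prop:crit}(a) if $i=1$, because $\theta\Gamma/(2C_*)\le\theta\tau^4/2$. Proposition \ref{prop:dual} completes the proof.
\end{proof}

\section{Optimal mechanisms}\label{sec:optimal}

\subsection{Deformed Laplace mechanisms}

To gain the term $p\Gamma$, a likelihood must depend on the direction while still decaying at the largest rate that privacy allows. For a traceless symmetric matrix $Q$, we therefore replace $|v|$ by
\[
u_Q(v)=\max_{e\in\Sph}\,\bigl(v\cdot e-e^TQe\bigr).
\]
This function is $1$-Lipschitz, and $|u_Q(v)-|v||\le|Q|$. Far from the origin its level sets are parallel convex surfaces.

\begin{definition}[Deformed Laplace mechanism]
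Let $Q$ be a $C^\infty$ field of traceless symmetric matrices with compact support in $U$. For $t>1$ put $Q_t(y)=t^{-2}Q(y/t)$, $\beta=1-t^{-9/2}$, and
\[
k(x,y)=c_n\beta^n\exp\bigl(-\beta\,u_{Q_t(y)}(x-y)\bigr),\qquad Z(x)=\int k(x,y)\,dy .
\]
On input $x$, the mechanism $\calk_{Q,t}$ draws $y$ with density $k(x,y)/Z(x)$ and reports $y+a(y)$.
\end{definition}

The factor $\beta$ reserves a small part of the privacy budget for the normalization $Z$.

\begin{proposition}[Privacy and loss of the deformed mechanism]\label{prop:deform}
For all sufficiently large $t$, the mechanism $\calk_{Q,t}$ is private on $\R^n$. As $t\to\infty$,
\[
\Psi(\calk_{Q,t},\pi_t)=\sco(\pi_t)+t^{-4}\int_U\pi\Bigl(\tfrac12\avg{h_Qh_{N_\pi^\circ}}+n\kappa\avg{h_Q^2}\Bigr)+o(t^{-4}).
\]
\end{proposition}

\begin{proof}
In this proof, constants may depend on $\pi$ and on the field $Q$.

\emph{Dependence on the matrix.} We first consider fixed matrices $Q,Q'$. We have $v\cdot e=r-r|e-\omega|^2/2$ and $|h_Q(e)-h_Q(\omega)|\le2|Q||e-\omega|$. Hence any maximizer $e$ in the definition of $u_Q(v)$ satisfies $|e-\omega|\le4|Q|/r$. If $e'$ is a maximizer for $Q'$, then
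\[
-h_{Q-Q'}(e')\le u_Q(v)-u_{Q'}(v)\le-h_{Q-Q'}(e).
\]
For $|Q|,|Q'|\le\xi\le1$, it follows that $|u_Q-u_{Q'}|\le|Q-Q'|$ and $|u_Q-u_{Q'}+h_{Q-Q'}(\omega)|\le8\xi|Q-Q'|/r$. Consequently the remainder
\[
E_\beta(Q,v)=e^{\beta(r-u_Q(v))}-1-\beta h_Q(\omega)
\]
satisfies, uniformly in $\beta\in(0,1]$,
\begin{equation}\label{eq:E}
E_\beta(0,v)=0,\qquad |E_\beta(Q,v)-E_\beta(Q',v)|\le C\xi|Q-Q'|(1+1/r).
\end{equation}
For fixed $Q$ and $v\ne0$, and $\xi\to0$, the maximum defining $u_{\xi Q}(v)$ is attained where $|e-\omega|=O(\xi)$. There the function to be maximized equals
\[
r-\xi h_Q(\omega)-\tfrac r2|e-\omega|^2-\xi\nabla_\Sph h_Q(\omega)\cdot(e-\omega)+O(\xi^3).
\]
Thus $u_{\xi Q}(v)=r-\xi h_Q+\xi^2|\nabla_\Sph h_Q|^2/(2r)+O(\xi^3)$, and
\begin{equation}\label{eq:Elim}
\lim_{\xi\to0}\xi^{-2}E_1(\xi Q,v)=\frac{h_Q(\omega)^2}2-\frac{|\nabla_\Sph h_Q(\omega)|^2}{2r}.
\end{equation}

\emph{Privacy.} With $\calf_\beta(v)=\beta^n\calf(\beta v)$,
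\[
Z(x)=1+\beta\int\calf_\beta(v)\,\omega^TQ_t(x-v)\,\omega\,dv+\int\calf_\beta(v)\,E_\beta(Q_t(x-v),v)\,dv .
\]
We have $\nabla^jQ_t=O(t^{-2-j})$. In the first integral, expand $Q_t(x-v)$ to first order in $v$. The constant term integrates to zero because $Q_t$ is traceless, and the linear term does so because it is odd. The integral is therefore $O(t^{-4})$. The same argument applied to $\nabla Q_t$ shows that its gradient is $O(t^{-5})$. By (\ref{eq:E}), the second integral is also $O(t^{-4})$, with Lipschitz constant $O(t^{-5})$. Hence $Z=1+O(t^{-4})$, and the Lipschitz constant of $x\mapsto\log(k(x,y)/Z(x))$ is at most $\beta+O(t^{-5})$. This is less than $1$ for large $t$.

\emph{Expected loss.} We have $\Psi(\calk_{Q,t},p)-\Psi_0=\int pW/Z$, where
\[
W(x)=\int\bloss(|v-a(x-v)|)\,k(x,x-v)\,dv .
\]
For large $t$ the function $W$ is uniformly bounded. Since $\loss$ is continuous almost everywhere, dominated convergence gives $W(tx)\to\int\bloss(|v|)\calf(v)\,dv=0$ for every $x\in U$. So $\int p|W|\to0$, and omitting $Z$ changes the result by $o(t^{-4})$. Replacing $\beta$ by $1$ in $k$ then changes it by $O(t^{-9/2})$. Subtracting (\ref{eq:score}), we find that $\Psi(\calk_{Q,t},p)-\sco(p)$ equals
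\[
\iint p(y+v)\,\bloss(|v-a(y)|)\,\calf(v)\,\bigl[h_{Q_t(y)}(\omega)+E_1(Q_t(y),v)\bigr]\,dv\,dy+o(t^{-4}).
\]
On the support of $Q_t$ the quantity $\tau$ is comparable to $1/t$, so restricting to $v\in B_y$ causes an exponentially small error. By Proposition \ref{prop:local}(a) and $\avg{h_Q}=0$, the first term in the brackets contributes
\[
\int p(y)\avg{h_{Q_t(y)}S_y}\,dy=\frac{t^{-4}}2\int_U\pi\avg{h_Qh_{N_\pi^\circ}}+o(t^{-4}).
\]
In the second term, substitute $y=tx$ and multiply by $t^4$. By (\ref{eq:E}), the integrand is bounded by $C\pi(x)(1+1/r)e^{-(1-\alpha)r}$. By (\ref{eq:Elim}), the integral therefore tends to
\[
\int_U\pi\avg{\int_0^\infty\bloss\gamma\Bigl(\frac{h_Q^2}2-\frac{|\nabla_\Sph h_Q|^2}{2r}\Bigr)dr}
=\frac\kappa2\int_U\pi\avg{|\nabla_\Sph h_Q|^2}=n\kappa\int_U\pi\avg{h_Q^2},
\]
where we used (\ref{eq:mom}) and (\ref{eq:harm}).
\end{proof}

\subsection{Optimality for a prior}

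We can now compare the Laplace mechanism with the optimum over all private mechanisms.

\begin{theorem}[Optimal expected loss for a prior]\label{thm:prior}
Let $n\ge2$, let $\loss$ be an admissible loss and let $\pi$ be a smooth prior. Let $c$, $I$ and $J$ be given by (\ref{eq:const}) and (\ref{eq:IJ}).
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $n$, $\loss$ and the $C_j$, such that for every $t>0$
\[
\opt(\pi_t)\le\lap(\pi_t)\le\sco(\pi_t)\le\opt(\pi_t)+C\,R_4(t).
\]
\item[(b)] If $\pi$ has order $2$, then as $t\to\infty$
\[
\opt(\pi_t)=\Psi_0-c\,I(\pi)\,t^{-2}+o(t^{-2}),
\]
and the same expansion holds for $\lap(\pi_t)$ and $\sco(\pi_t)$.
\item[(c)] If $\pi$ has order $4$, then as $t\to\infty$
\[
\lap(\pi_t)-\opt(\pi_t)=J(\pi)\,t^{-4}+o(t^{-4}).
\]
The score remapping attains $\lap(\pi_t)$ up to $o(t^{-4})$, and suitable deformed Laplace mechanisms attain $\opt(\pi_t)$ up to $o(t^{-4})$.
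\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$ and a sufficiently small $\tau_1$. Combine Proposition \ref{prop:lower} with Proposition \ref{prop:local}(d) and the bound $\int_{\{\tau\ge\tau_1\}}p\le\tau_1^{-5}R_5(t)$. This gives
\begin{align}
\sco(p)-\lap(p)&\le\int_{\{\tau<\tau_1\}}(\sigma\Delta H_2+\theta p\tau^4)+C_\theta R_5(t),\label{eq:gap0}\\
\sco(p)-\opt(p)&\le\int_{\{\tau<\tau_1\}}(\sigma\Delta H_2+\theta p\tau^4+p\Gamma)+C_\theta R_5(t).\label{eq:gap1}
\end{align}
The integrands are $O(p\tau^4)$ and $R_5\le R_4$. Taking $\theta=1/2$ proves (a).

For the other parts we need to integrate by parts on $U$. Suppose that $\pi$ has order $k$, and that $G\in C^2(U)$ satisfies $|\nabla G|\le C\pi\rho^{1-k}$ and $|\Delta G|\le C\pi\rho^{-k}$. Then
\begin{equation}\label{eq:parts}
\int_U\Delta G=0 .
\end{equation}
Indeed, the Lipschitz functions $\chi_j=\min\{1,(j\rho-1)_+\}\min\{1,(2-|x|/j)_+\}$ have compact support in $U$ and tend to $1$ on $U$. They satisfy $\rho|\nabla\chi_j|\le2\cdot\ind\{\rho\le2/j\}+1/j$. Hence $\int\chi_j\Delta G=-\int\nabla\chi_j\cdot\nabla G\to0$.

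(b) Let $G_\pi=A_1\Delta\pi/(2n)-c|\nabla\pi|^2/\pi$, so that $H_2(x)=t^{-n-2}G_\pi(x/t)$. By Proposition \ref{prop:local}(c), dominated convergence, and (\ref{eq:parts}) with $G=\pi$ and $k=2$,
\[
t^2\int_{\{\tau<\tau_1\}}H\longrightarrow\int_UG_\pi=-c\,I(\pi).
\]
Since $R_4(t)=o(t^{-2})$, the claim follows from Proposition \ref{prop:local}(d) and part (a).

(c) Now $R_5(t)=o(t^{-4})$. By dominated convergence and (\ref{eq:parts}) with $G=G_\pi$ and $k=4$, we have $\int_{\{\tau<\tau_1\}}\Delta H_2=o(t^{-4})$. Also $\int p\tau^4=t^{-4}\int\pi\rho^{-4}$. Multiply (\ref{eq:gap0}) and (\ref{eq:gap1}) by $t^4$, let $t\to\infty$, and then let $\theta\to0$. With (\ref{eq:Gamma}) this gives
\[
\sco(\pi_t)-\lap(\pi_t)=o(t^{-4}),\qquad \limsup_{t\to\infty}t^4\bigl(\sco(\pi_t)-\opt(\pi_t)\bigr)\le J(\pi).
\]
For the reverse inequality, take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and put
\begin{equation}\label{eq:Q}
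Q=-\frac{\chi\,N_\pi^\circ}{4n\kappa}.
\end{equation}
Proposition \ref{prop:deform} gives
\[
\lim_{t\to\infty}t^4\bigl(\sco(\pi_t)-\Psi(\calk_{Q,t},\pi_t)\bigr)=\frac1{16n\kappa}\int_U\pi\,(2\chi-\chi^2)\avg{h_{N_\pi^\circ}^2}.
\]
By (\ref{eq:Gamma}), the right side tends to $J(\pi)$ as $\chi$ increases to $1$ on $U$. This proves the expansion. Letting $\chi$ increase sufficiently slowly with $t$ yields private mechanisms with loss $\opt(\pi_t)+o(t^{-4})$.
\end{proof}

Whenever $J(\pi)>0$ and $t$ is large, a deformed mechanism is thus strictly better than every remapping of the Laplace mechanism, including the Bayesian one. The next proposition shows that this is the usual situation.

\begin{proposition}[Priors without a fourth-order gap]\label{prop:zero}
Let $\pi$ be a smooth prior of order $4$ with $U=\R^n$, and put $b=A_2/A_1$. Let $G=\pi^{1-b}/(1-b)$ if $b\ne1$, and $G=\log\pi$ if $b=1$. Then $J(\pi)=0$ if and only if $G$ is the sum of an affine function and a multiple of $|x|^2$. In particular, $J(\pi)>0$ whenever $b<1$.
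\end{proposition}

\begin{proof}
We have $\nabla^2G=\pi^{1-b}N_\pi/A_1$. So $J(\pi)=0$ exactly when $\nabla^2G$ is a scalar function $\psi$ times the identity. In that case $\partial_k\psi=\partial_i(\partial_i\partial_kG)=0$ for any $i\ne k$, so $\psi$ is constant and $G$ has the stated form. The converse is immediate. If $b<1$, such a density $\pi$ would be a positive power of a positive polynomial of degree at most two, and would not be integrable.
\end{proof}

\subsection{Optimality on a region}

A user who has no prior can ask for a guarantee at every point of a region. For a bounded open set $\calx$, let
\[
\opt(\calx)=\inf_{\calk}\ \sup_{x\in\calx}\Psi(\calk,x),
\]
where $\calk$ ranges over all mechanisms that are private on $\calx$. Let $\Lambda(\calx)$ be the first Dirichlet eigenvalue of $\calx$, that is, the infimum of $\int|\nabla\phi|^2$ over $\phi\in C_c^\infty(\calx)$ with $\int\phi^2=1$.

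\begin{theorem}[Optimal worst-case loss on a region]\label{thm:region}
Let $n\ge2$, let $\loss$ be an admissible loss, and let $\calx\subset\R^n$ be a non-empty bounded open set with Lipschitz boundary. As $t\to\infty$,
\[
\opt(t\calx)=\Psi_0-4c\,\Lambda(\calx)\,t^{-2}+o(t^{-2}).
\]
Remapped Laplace mechanisms attain this value up to $o(t^{-2})$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\phi\in C_c^\infty(\calx)$ satisfy $\int\phi^2=1$. The prior $\pi=\phi^2$ is smooth of order $2$, with $\rho$ a small multiple of $|\phi|$. Indeed $|\nabla\pi|\le C|\phi|$, and the higher derivatives of $\pi$ are bounded. Moreover $I(\pi)\le4\int|\nabla\phi|^2$. Since $\opt(t\calx)\ge\opt(\pi_t)$, the lower bound follows from Theorem \ref{thm:prior}(b) by taking the infimum over $\phi$.

\emph{Loss of a smooth remapping.} Let $b$ be a $C^\infty$ vector field with compact support, and in this proof put $a(z)=s\,b(z/t)/t$. For large $t$ the map $z\mapsto z-a(z)$ is a diffeomorphism of $\R^n$. Let $\calk$ be the Laplace mechanism remapped by its inverse. On input $x$, the error $v=x-z$ has density
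\[
\calf\bigl(v+a(x-v)\bigr)\,\det\bigl(\mathrm{Id}-\nabla a(x-v)\bigr).
\]
For $|d|\le1$ we have
\[
\bigl|\calf(v+d)-\calf(v)-d\cdot\nabla\calf(v)-\tfrac12d^T\nabla^2\calf(v)\,d\bigr|\le C|d|^{5/2}(1+1/r)^{3/2}e^{-r}.
\]
For $r\ge2|d|$ this follows from $|\nabla^3\calf|\le C(1+1/r)^2e^{-r}$. For $r<2|d|$ it holds because the left side is $O(|d|^2/r)$. The right side is integrable against $e^{\alpha r}dv$.

Write $a=a(x)$ and $\nabla a=\nabla a(x)$. Then $a(x-v)=a-(\nabla a)v+O(t^{-3}r^2)$, and the determinant is $1-\dv a+O(t^{-3}(1+r))$. Up to $O(t^{-5/2})$ in $L^1(e^{\alpha r}dv)$, the density of the error is therefore
\[
\calf(v)\Bigl[1-a\cdot\omega-\dv a+r\,\omega^T(\nabla a)\,\omega+\frac{(a\cdot\omega)^2}2-\frac{|a|^2-(a\cdot\omega)^2}{2r}\Bigr].
\]
Integrating against $\bloss$ and using (\ref{eq:mom}), we obtain uniformly in $x$
\begin{equation}\label{eq:point}
\begin{split}
\Psi(\calk,x)&=\Psi_0+\frac{M_1}n\dv a+\frac{M_0}{2n}|a|^2+O(t^{-5/2})\\
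&=\Psi_0+\frac c{t^2}\bigl(2\dv b+|b|^2\bigr)(x/t)+O(t^{-5/2}).
\end{split}
\end{equation}

\emph{Upper bound.} Let $\calx_\delta$ be the open $\delta$-neighborhood of $\calx$. On each of its finitely many components choose a positive first Dirichlet eigenfunction. This defines a positive $C^\infty$ function $\phi$ on $\calx_\delta$ with $-\Delta\phi\ge\Lambda(\calx_\delta)\phi$. Take $b$ equal to $2\nabla\phi/\phi$ near the closure of $\calx$. There
\[
2\dv b+|b|^2=4\Delta\phi/\phi\le-4\Lambda(\calx_\delta).
\]
By (\ref{eq:point}), it remains to recall why $\Lambda(\calx_\delta)\to\Lambda(\calx)$ as $\delta\to0$. We have $\Lambda(\calx_\delta)\le\Lambda(\calx)$, so the normalized first eigenfunctions of $\calx_\delta$, extended by zero, are bounded in $H^1(\R^n)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit vanishes almost everywhere outside $\calx$, and so belongs to $H_0^1(\calx)$ because the boundary is Lipschitz. Lower semicontinuity of the Dirichlet integral gives $\Lambda(\calx)\le\lim_{\delta\to0}\Lambda(\calx_\delta)$.
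\end{proof}

Theorem \ref{thm:region} contains the optimality theorem of \cite{EG}. A symmetric mechanism that is private on a ball is private on $\R^n$, as one sees by dividing a translation into short steps \cite[Theorem 6]{EG}. Its expected loss is the same at every point. This loss is therefore at least $\opt(t\calx)$ for all $t$, and hence at least $\Psi_0$. For this consequence the growth condition can be dropped, by applying it to $\min\{\loss,j\}$ and letting $j\to\infty$.

\section{A case study: locations in the plane}\label{sec:plane}

For $n=2$ we have $\gamma(r)=re^{-r}$ and $J(\pi)=(128M_0)^{-1}\int\pi|N_\pi^\circ|^2$. Table \ref{tab:const} gives the constants for the distance, the squared distance, and the probability that the error exceeds a threshold $u>0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$\loss(r)$&$\Psi_0$&$M_0$&$s$&$c$&$A_1$&$A_2$\\\hline
$r$&$2$&$1$&$2$&$1$&$12$&$12$\\
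$r^2$&$6$&$4$&$3$&$9$&$84$&$72$\\
$\ind\{r>u\}$&$(1+u)e^{-u}$&$ue^{-u}$&$u$&$u^3e^{-u}/4$&$(u+3)u^2e^{-u}$&$(u+2)u^2e^{-u}$
\end{tabular}
\caption{The constants in the plane, for $\epsilon=1$.}\label{tab:const}
\end{table}

We now restore the privacy parameter. For $\loss(r)=r^k$, a fixed prior or region with parameter $\epsilon$ corresponds to $t=\epsilon$, with all losses divided by $\epsilon^k$.

\paragraph{Expected distance.}
On a bounded Lipschitz region $\calx$, the smallest worst-case expected distance of an $\epsilon$-geo-indistinguishable mechanism is
\[
\frac2\epsilon-\frac{4\Lambda(\calx)}{\epsilon^3}+o(\epsilon^{-3}).
\]
For a prior we have $N_\pi=12\nabla^2\log\pi$, and Theorem \ref{thm:prior} gives the two formulas of the introduction. Apart from the cutoffs, the score remapping is $y\mapsto y+2\epsilon^{-2}\nabla\log\pi(y)$, and the deformation (\ref{eq:Q}) is $Q=-\frac32(\nabla^2\log\pi)^\circ$. For a Gaussian prior with principal variances $\sigma_1^2$ and $\sigma_2^2$, Bayesian remapping misses the optimum by
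\[
\frac9{16}\Bigl(\frac1{\sigma_1^2}-\frac1{\sigma_2^2}\Bigr)^2\epsilon^{-5}+o(\epsilon^{-5}).
\]
By Proposition \ref{prop:zero}, the isotropic Gaussians are the only everywhere positive priors of order $4$ for which the coefficient of $\epsilon^{-5}$ vanishes.

\paragraph{Squared distance and thresholds.}
The smallest worst-case mean squared error on $\calx$ is $6\epsilon^{-2}-36\Lambda(\calx)\epsilon^{-4}+o(\epsilon^{-4})$. For a prior of order $4$, Bayesian remapping misses the optimum by
\[
\frac9{32\,\epsilon^6}\int_U\pi\,\Bigl|\Bigl(7\frac{\nabla^2\pi}\pi-6\frac{\nabla\pi\,\nabla\pi^T}{\pi^2}\Bigr)^{\circ}\Bigr|^2+o(\epsilon^{-6}).
\]
For this loss and for every threshold loss we have $A_2<A_1$. Hence $J(\pi)>0$ for all everywhere positive priors of order $4$.

\section{Conclusion}\label{sec:conclusion}

We compared the Laplace mechanism with all geo-indistinguishable mechanisms on large continuous regions. Giving up symmetry reduces the expected loss by a term of order $t^{-2}$, which is determined by the Fisher information of the prior or by the first Dirichlet eigenvalue of the region. Remapping achieves all of this term. For priors of order $4$ a further gain of $J(\pi)t^{-4}$ is available, and it can be obtained only by changing the mechanism itself.

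Apart from the bound in Theorem \ref{thm:prior}(a), these results are asymptotic, and they do not identify an exactly optimal mechanism for a fixed $\epsilon$. For the uniform prior on a Lipschitz region, that bound gives a gap of $O(1/t)$, and we have not shown that this order is attained. Settling this question, and finding the next term in Theorem \ref{thm:region}, appear to require an analysis of optimal mechanisms near the boundary.

\begin{thebibliography}{99}
\bibitem{Andres} M. E. Andr\'es, N. E. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. \emph{ACM CCS}, 2013.
\bibitem{BL} P. E. Berkhin, B. Ya. Levit. Second-order asymptotically minimax estimates for the mean of a normal population. \emph{Problems of Information Transmission} 16, 1980.
\bibitem{Bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Annals of Statistics} 9:1301--1309, 1981.
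\bibitem{BSV} M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.
\bibitem{BCP} N. E. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. \emph{ACM CCS}, 2014.
\bibitem{BN} H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. \emph{SIAM Journal on Computing} 43(5):1513--1540, 2014.
\bibitem{Brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics} 42:855--903, 1971.
\bibitem{CEP} K. Chatzikokolakis, E. ElSalamouny, C. Palamidessi. Efficient utility improvement for location privacy. \emph{Proceedings on Privacy Enhancing Technologies} 2017(4):308--328.
\bibitem{EG} E. ElSalamouny, S. Gambs. Optimal noise functions for location privacy on continuous regions. \emph{International Journal of Information Security}, 2018. arXiv:1805.09571.
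\bibitem{FMM} N. Fernandes, A. McIver, C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. \emph{LICS}, 2021. arXiv:2105.07176.
\bibitem{FMPD} N. Fernandes, A. McIver, C. Palamidessi, M. Ding. Universal optimality and robust utility bounds for metric differential privacy. \emph{IEEE CSF}, 2022.
\bibitem{GV} Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory} 62:925--951, 2016.
\bibitem{GRS} A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing} 41(6):1673--1693, 2012.
\bibitem{KHP} F. Koufogiannis, S. Han, G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.
\bibitem{KSW} A. Kulesza, A. T. Suresh, Y. Wang. General staircase mechanisms for optimal differential privacy. \emph{AISTATS}, PMLR 258:4564--4572, 2025.
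\bibitem{Levit} B. Ya. Levit. On the second order asymptotically minimax estimates. \emph{Teoriya Veroyatnostei i ee Primeneniya} 25(3):561--576, 1980.
\bibitem{Qiu} C. Qiu. Interpolation-based optimization for enforcing $\ell_p$-norm metric differential privacy in continuous and fine-grained domains. arXiv:2601.09946, 2026.
\end{thebibliography}

\end{document}
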